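# The Price of Model-Free RLHF with Trajectory Rewards: Exponential Lower Bound and Optimal Gap Dependence

Claude

*Autonomous unpublished manuscript*

## Abstract

We study reinforcement learning from human feedback (RLHF) in the setting of Zhang, Wei and Ying (2024): a tabular episodic MDP, a general trajectory reward, and a human who compares two batches of trajectories. Their model-free algorithm BSAD uses memory linear in the number of states $S$, and its episode bound scales as $\Delta^{-2}$ in the value gap $\Delta$. We ask how far this can be improved on instances whose optimal policy is stable under small changes of the transitions. There, an agent that stores the model needs only polynomially many episodes, however small $\Delta$ is.

We prove that with horizon $H$, every agent with at most $S^2(H-1)/32$ bits of memory needs $2^{H}/\mathrm{poly}(S,H)$ episodes. Model-free and model-based learning are therefore exponentially separated in tabular MDPs. When transition probabilities are $\mathcal O(1/S)$ and the gap is small, we determine the whole trade-off: with $S^{\alpha+o(1)}$ bits, $1\le\alpha\le2$, the optimal number of episodes is $\Delta^{-(2-\alpha)+o(1)}$. In particular, at the memory of BSAD the gap dependence can be improved from $\Delta^{-2}$ to $\Delta^{-1}$, and no further. The matching algorithm builds its batches from a Reed–Solomon code and infers no reward.

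## 1 Introduction

In RLHF, an agent learns from comparisons of trajectories instead of numerical rewards. Most algorithms first fit a reward model to the comparisons. Zhang, Wei and Ying (2024) showed that this step can be skipped. Their algorithm BSAD works backward over the horizon and duels actions by showing the human a batch of rollouts for each. The reward may be any function of the trajectory, provided that a uniformly optimal policy exists. For rewards in $[0,1]$, their bound is
$$\tilde{\mathcal O}\big(SA^3H^3\,p^{-2}\Delta^{-2}\log(1/\delta)\big)$$
episodes, where $A$ is the number of actions and $p$ measures reachability. BSAD is *model-free* in the usual tabular sense: it uses less memory than a transition kernel occupies (Strehl et al., 2006; Jin et al., 2018).

**Cost of Being Model-Free:** The human must see about $\Delta^{-2}$ trajectories to detect a gap $\Delta$, and BSAD executes each of them. An agent that stores a model can instead recombine observed transitions into new trajectories. Its model only has to be accurate enough to preserve the optimal policy, which can be far coarser than $\Delta$. How much of this saving is available to an agent that cannot store the model?

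| Result | Reward | Memory (bits) | Episodes |
|---|---|---|---|
| BSAD (Zhang et al., 2024) | trajectory | $S^{1+o(1)}$ | $\le\Delta^{-2+o(1)}$ |
| Theorem 1, any agent | trajectory | $S^{\alpha+o(1)}$ | $\ge\Delta^{-(2-\alpha)+o(1)}$ |
| Theorem 2 | trajectory | $S^{\alpha+o(1)}$ | $\le\Delta^{-(2-\alpha)+o(1)}$ |
| Theorem 2, model-based | trajectory | $S^{2+o(1)}$ | $\mathrm{poly}(S)$ |
| Proposition 1 | cumulative | $S^{1+o(1)}$ | $\mathrm{poly}(S)$ |

*Table 1: Memory and sample complexity on the stable instances of Corollary 2, for $1\le\alpha\le 2$.*

**Contributions:** We prove a lower bound for every memory-bounded agent, whether or not it infers rewards (Theorem 1). We match it with an algorithm called *Coded Sequential Action Dueling* (CSAD, Theorem 2). Together they give the exponential separation (Corollary 1) and the exact exponent of the gap (Corollary 2). For arbitrary transition kernels, we determine the exponent within a factor of two (Theorem 3). With cumulative rewards the exponential separation disappears (Proposition 1).

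**Comparison to Sun et al. (2019):** The closest earlier result is their exponential separation between model-based and model-free learning. It uses exponentially many states, and it defines model-free agents by restricting how they access states. Our result differs in three ways: (i) the MDP is tabular and the model-based cost is polynomial in $S$; (ii) model-free is defined by memory; (iii) the trade-off is quantified between linear and quadratic memory. We know of no earlier superpolynomial separation in tabular MDPs. Appendix A reviews further work and the origins of our techniques.

## 2 Preliminaries

**Episodic MDP:** There are $S$ states, $A$ actions, a horizon $H\ge2$, an initial distribution, and kernels $P_h(\cdot|s,a)$. A partial trajectory $\tau_{h:h'}$ is a sequence of state-action pairs for steps $h,\dots,h'$. It is *complete* if $h=1$ and $h'=H$. It is *feasible* if each of its transitions has positive probability. We write $p_h^\pi(s)$ for the probability that policy $\pi$ visits $s$ at step $h$.

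**Trajectory Reward Model:** An unknown function $f\ge0$ assigns a reward to every partial trajectory. The feedback is invariant under scaling, so we normalize $f\le1$ on feasible trajectories, which are the only ones BSAD encounters. Let
$$Q_h^\pi(s,a;P)=\mathbb E^{\pi,P}[f(\tau_{h:H})\mid s_h=s,\ a_h=a].$$
We keep the assumption of Zhang et al. (2024).

**Assumption 1.** *One deterministic policy $\pi^*$ maximizes $Q_h^\pi(s,\pi_h(s);P)$ over $\pi$ simultaneously for all $(h,s)$.*

**Human Feedback:** After each episode, the agent may submit two finite multisets $\mathcal D_0,\mathcal D_1$ of partial trajectories. The human returns the index of the one with the larger average reward. Ties, and queries with an empty batch, are answered $0$.

**Memory:** The space bound of BSAD does not charge for batches waiting to be shown to the human. Neither do we.

**Definition 1 ($m$-Bit Agent).** *An $m$-bit agent carries a string $z\in\{0,1\}^m$ between episodes. It knows the episode number, and it has a free random tape and unlimited computation. It also has any number of free write-only buffers. In each episode it does the following.*

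1. *It acts and observes a complete trajectory.*
2. *It empties some buffers and appends finitely many partial trajectories to some buffers. Appending an infeasible trajectory ends the run in failure.*
3. *It makes at most one query. Each batch consists of some buffers together with a finite list of arbitrary partial trajectories, feasible or not.*
4. *It reads the answer, and then rewrites $z$ or stops and outputs a policy.*

Over $K$ episodes, BSAD is such an agent with $m=\mathcal O(SA^2H\log K)$.

**Problem Formulation:** An agent is *$(K,\delta)$-PAC* on a class of instances if, on each of them, it outputs $\pi^*$ within $K$ episodes with probability at least $1-\delta$. We seek the smallest $K$ for a given $m$. The agent knows the parameters of the class.

## 3 Main Results for Episodic MDPs

We separate the size of the gap from the accuracy to which the transitions must be known. Let $\mathbb B(P,\rho)$ be the set of kernels that vanish wherever $P$ does and differ from $P$ by at most $\rho$ in each entry.

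**Definition 2 (Stability).** *For $\Delta,\rho\in(0,1]$, an instance is $(\Delta,\rho)$-stable if*
$$Q_h^{\pi^*}(s,\pi_h^*(s);P')-Q_h^{\pi^*}(s,a;P')\ge\Delta$$
*for all $P'\in\mathbb B(P,\rho)$, all $(h,s)$, and all $a\neq\pi_h^*(s)$.*

Every instance with minimum gap $2\Delta$ is $(\Delta,\Delta/(SH))$-stable. Our interest is in instances with $\rho\gg\Delta$.

**Definition 3 (Instance Class).** *The class $\mathfrak M(\Delta,\rho,p,\kappa)$ consists of the $(\Delta,\rho)$-stable instances satisfying Assumption 1 in which $\max_\pi p_h^\pi(s)\ge p$ for all $(h,s)$, and every transition probability is at most $\kappa/S$. For $A=2$, write*
$$\mathfrak M_\Delta=\mathfrak M\big(\Delta,\ 2/(SH),\ 1/S,\ 2\big).$$

The choice $\kappa=S$ allows all kernels. Below, $\Lambda$ denotes a fixed polynomial in $S,A,H,1/\rho,1/p$. The notation $\tilde{\mathcal O}$ hides factors polylogarithmic in these quantities and in $\log(2/\delta)$. Neither hides any dependence on $\Delta$.

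### 3.1 Algorithm for Memory-Bounded RLHF

CSAD keeps the backward action dueling of BSAD and changes how batches are built. It has two modules.

**Repeatable Row Estimation:** The sub-routine $\mathsf{Row}(h,s,a)$ estimates $P_h(\cdot|s,a)$ from fresh episodes and rounds the estimate using a stored random offset. With high probability, all calls return rows of one kernel $\tilde P\in\mathbb B(P,\eta)$, where $\eta=\min\{\rho,1/S\}$. The agent can therefore forget a row and later recover exactly the same row.

**Coded Batches:** The states of each step are hashed into a field $\mathbb F_q$ with $q\ge H$. A batch contains only trajectories whose hash sequence is a Reed–Solomon codeword. The trajectories of one codeword use about $(S/q)^2$ transitions per step, so they can be generated from a small part of the model.

Set $\beta=2\kappa/S$ and
$$M=\lceil400SAH/\Delta^2\rceil,\qquad L=\lceil 6S/q+\log_2(100Hq)\rceil .$$
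Let $j$ be the least positive integer with $(H\beta)^j\le1/M$. Fix distinct $\xi_1,\dots,\xi_H\in\mathbb F_q$, and define the code
$$\mathcal C_h=\{(u(\xi_{h+1}),\dots,u(\xi_H)):\ u\in\mathbb F_q[X],\ \deg u<j\}.$$

> **Algorithm 1: one run of CSAD**
>
> 1. Draw the offset for $\mathsf{Row}$, and draw independent uniformly random maps $\phi_2,\dots,\phi_H:[S]\to\mathbb F_q$. Abort if some $\phi_i^{-1}(y)$ has more than $L$ elements.
> 2. For $h=H,\dots,1$ and each state $s$:
>    - For each action $a$, fill an empty buffer $\mathcal D_a$ by Algorithm 2.
>    - Run a knockout tournament among these buffers with $A-1$ queries, and let $\hat\pi_h(s)$ be the winner.

> **Algorithm 2: coded batch for $(h,s,a)$**
>
> Let $\mu$ denote the law under $\tilde P$ of the trajectory that starts with $(s,a)$ at step $h$ and then follows $\hat\pi$. For each codeword $c\in\mathcal C_h$:
>
> 1. Call $s$ active at step $h$. For $i>h$, call the states in $\phi_i^{-1}(c_i)$ active at step $i$.
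> 2. For each active state before step $H$, call $\mathsf{Row}$ with its prescribed action. Store only the entries that lead to active states.
> 3. Append each trajectory $\tau$ through active states an independent Poisson number of times, with mean $M\mu(\tau)\,q^{H-h}/|\mathcal C_h|$.
> 4. Erase the stored entries.

CSAD makes $\mathcal O(\log(2/\delta))$ independent runs and outputs the most frequent action at each $(h,s)$. Its *model-based version* omits the hashing: it makes a single pass with every state active and uses Poisson means $M\mu(\tau)$.

### 3.2 Theoretical Results

We first state the lower bound.

**Theorem 1.** *Let $S\ge64$ be even, $m\ge SH$, and $0<\Delta\le1/8$. Let $\ell\le H-1$ be a positive integer with $(S/2)^\ell\ge S^2H/\Delta^2$. Every $m$-bit agent that is $(K,1/4)$-PAC on $\mathfrak M_\Delta$ satisfies*
$$K\ \ge\ \frac{1}{1100\,S\Delta^2}\Big(\frac{\ell}{2m}\Big)^{\ell/2}.$$

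**Proof Roadmap:** In the hard instance, a random half of the transitions is feasible. The rewards of one action are independent, slightly biased coins indexed by paths, so the human must be shown about $\Delta^{-2}$ different feasible paths. With $m$ bits, the agent can name only $\mathcal O(m)$ transitions at once without naming an infeasible one. A layered graph with that many edges has at most $S\cdot\mathcal O(m/\ell)^{\ell/2}$ paths of length $\ell$. This limits the progress in each episode.

**Theorem 2.** *Let $q$ be a power of two with $H\le q\le S/(2\kappa H)$, and let $\gamma=\log q/\log(S/(2\kappa H))$. Then CSAD is an $m$-bit $(K,\delta)$-PAC agent on $\mathfrak M(\Delta,\rho,p,\kappa)$ with*
$$m=\tilde{\mathcal O}\big(SAH+S^2H/q^2\big),\qquad K\le\Lambda\,\Delta^{-2\gamma}\log(2/\delta).$$
*For every $\kappa$, the model-based version has $m=\tilde{\mathcal O}(SAH+S^2H)$ and $K\le\Lambda\log(2/\delta)$. Both versions make $\mathcal O(SAH\log(2/\delta))$ queries and show only feasible trajectories.*

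**Proof Roadmap:** Two lemmas carry the proof. The first provides the fixed kernel $\tilde P$.

**Lemma 1.** *Let $\zeta\in(0,1/2)$. There is a random offset $\theta$ of $\mathcal O(\log(SAH))$ bits, and a kernel $\tilde P\in\mathbb B(P,\eta)$ determined by $(P,\theta)$, with the following property. With probability at least $0.99$ over $\theta$, each call to $\mathsf{Row}$ returns the requested row of $\tilde P$ with probability at least $1-\zeta$.*

*A call uses $N=\mathrm{poly}(S,A,H,1/\rho,1/p,\log(1/\zeta))$ episodes and $\mathcal O(SAH\log N)$ bits. It never gives positive mass to an infeasible transition.*

The second shows that $q^j$ codewords give the accuracy of $(H\beta)^{-j}$ independent rollouts. We state it for general labels so that it also applies in Section 4. In Algorithm 2, the labels are the states.

**Lemma 2.** *Let $\omega\sim\mu$ be a finite random outcome carrying labels $\lambda_{h+1},\dots,\lambda_H\in[S]$. Suppose that, given the earlier labels, each label takes each value with probability at most $\beta$, where $H\beta q\le1$. Define*
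$$W(\omega)=\frac{q^{H-h}}{|\mathcal C_h|}\,\mathbf 1\{(\phi_i(\lambda_i))_{i>h}\in\mathcal C_h\}.$$
*Then for every function $g$ with $|g|\le1$, the sum $\sum_\omega\mu(\omega)W(\omega)g(\omega)$ has mean $\mathbb E_\mu g$ and variance at most $(H\beta)^j$ over the choice of $\phi$.*

The two theorems have the following consequences.

**Corollary 1 (Exponential Separation).** *Let $S\ge64$ be even, $H\ge6$, and $\Delta^2=S^2H(2/S)^{H-1}$. On $\mathfrak M_\Delta$, an agent with $\tilde{\mathcal O}(S^2H)$ bits is $(\mathrm{poly}(S,H),1/4)$-PAC. Every $(K,1/4)$-PAC agent with $m\ge SH$ bits has*
$$K\ge\frac1{1100\,S^3H}\Big(\frac{S^2(H-1)}{8m}\Big)^{(H-1)/2}.$$
*In particular, $K\ge2^{H-1}/(1100S^3H)$ whenever $m\le S^2(H-1)/32$.*

For $H=S$, polynomial sample complexity thus requires $\Omega(1)$ bits per entry of the transition kernel.

**Corollary 2 (Optimal Gap Exponent).** *Fix $\alpha\in[1,2]$. Let $S\to\infty$ through even integers, with $H=S^{o(1)}$ and $\Delta=S^{-u}$, where $u\to\infty$ and $u\le H/3$. On $\mathfrak M_\Delta$ with $\delta=1/4$ and memory $S^{\alpha+o(1)}$,*
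$$K=\Delta^{-(2-\alpha)+o(1)}$$
*episodes are necessary and sufficient.*

**Connection to Classical RL:** Zhang et al. (2024) suggest that uniform optimality can take over the role of the Bellman equations. For memory, it cannot. When rewards are cumulative, linear memory already removes the gap from the episode count.

**Proposition 1.** *Suppose $f(\tau_{h:h'})=\sum_{i=h}^{h'}r_i(s_i,a_i)$ for unknown functions $r_i$. On such instances of $\mathfrak M(\Delta,\rho,p,S)$, an agent with $\tilde{\mathcal O}(SAH+S\log(1/\Delta))$ bits is $(\Lambda\log(2/\delta),\delta)$-PAC.*

**Scope of the Results:** We count episodes, as Zhang et al. do. The human's workload is not reduced, and the proof of Theorem 1 shows that $\Omega(\Delta^{-2})$ different trajectories must be shown. CSAD improves on BSAD only when $\Delta$ is much smaller than $\rho$.

The hard instance gives infeasible trajectories large, uninformative rewards. If the human instead declines any query that contains an infeasible trajectory, the same proof applies without these rewards. We do not cover a human who scores infeasible trajectories on the same scale as feasible ones, nor free buffers that hold infeasible trajectories.

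## 4 Generalization to Arbitrary Kernels

When some transition probabilities are large, two rollouts often meet in the same state, and hashing states gives a high variance. We can instead hash the randomness that drives each transition.

**Theorem 3.** *Let $q$ be a power of two with $H\le q\le S/H$, and let $\gamma=\log q/\log(S/H)$. A variant of CSAD is an $m$-bit $(K,\delta)$-PAC agent on $\mathfrak M(\Delta,\rho,p,S)$ with*
$$m=\tilde{\mathcal O}\big(SAH+S^2H/q\big),\qquad K\le\Lambda\,\Delta^{-2\gamma}\log(2/\delta).$$

Consider the regime of Corollary 2 with $1<\alpha\le2$ and no bound on the transition probabilities. Taking $q=\Theta(HS^{2-\alpha})$ shows that the optimal exponent of $1/\Delta$ lies between $2-\alpha$ and $2(2-\alpha)$.

## 5 Conclusion

With general trajectory rewards, model-free RLHF can require exponentially more episodes than model-based RLHF, even in tabular MDPs with a uniformly optimal policy. On stable instances with transition probabilities $\mathcal O(1/S)$, memory $S^\alpha$ gives gap exponent exactly $2-\alpha$. This rate is attained without reward inference, so the cost comes from not storing the transitions. The exact exponent for arbitrary kernels remains open.

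## Appendix A: Related Work

**RLHF without Reward Inference:** Xu et al. (2020) reduce preference-based RL to a dueling bandit at each state. Zhang et al. (2024) introduced the batched, model-free approach studied here. Zhang and Ying (2025) use batch comparisons for policy optimization with an unknown link function. These methods compare executed rollouts. In our feedback model, any agent that shows only executed rollouts needs $\Omega(\Delta^{-2})$ episodes on the instances of Theorem 1, by Step 4 of its proof.

**Queries on Simulated Trajectories:** Liu et al. (2023) and Pace et al. (2024) elicit preferences on rollouts of a learned model. The model-based version of CSAD is an instance of their idea. Our results determine how much of the model it requires.

**Model-Free versus Model-Based Learning:** Besides Sun et al. (2019), Tu and Recht (2019) prove polynomial gaps between particular estimators for linear quadratic control. Outside RL, Raz (2016) proves an exponential memory-sample trade-off for parity learning. Our argument is different: it bounds what the agent can show the human.

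**Techniques:** Our path count is a simple case of the join-size bounds of Atserias et al. (2008). Bounding the work done per memory load goes back to Hong and Kung (1981), and Pagh and Silvestri (2014) color vertices at random to enumerate triangles in small memory. Lemma 2 adapts randomized orthogonal-array sampling (Owen, 1992) to Markov chains. Making estimates repeatable by randomly shifted rounding is an idea of Saks and Zhou (1999), developed for learning by Impagliazzo et al. (2022).

## Appendix B: Proofs of Results for Episodic MDPs

### B.1 Proof of Theorem 1

Let $n=S/2$, and let $T=(2S)^H$ be the number of complete trajectories. Suppose that an $m$-bit agent is $(K,1/4)$-PAC and that
$$KS\,(2m/\ell)^{\ell/2}<N_0:=\frac1{1100\Delta^2}.\tag{1}$$
Then $K\le\Delta^{-2}\le n^\ell\le T$. We stop the agent after $K$ episodes and derive a contradiction.

**The instance.** The states are pairs $(i,b)\in[n]\times\mathbb F_2$, the actions are $0$ and $1$, and the initial state is uniform. Draw independent uniform bits $x_h(i,i')$ for $h<H$ and $i,i'\in[n]$. Under either action, the state moves at step $h$ from $(i,b)$ to
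$$(i',\ b+x_h(i,i')),\qquad i'\text{ uniform in }[n].$$
The *key* of a complete trajectory with states $(i_h,b_h)$ is $(i_1,\dots,i_{\ell+1})$.

Independently of $x$, draw a uniform sign $\sigma$. Given $\sigma$, draw independent variables $Y(v)\sim\mathrm{Bernoulli}(1/2+2\sigma\Delta)$, one for each key $v$. Fix positive numbers $g(\tau)$, one for each complete trajectory, that are linearly independent over $\mathbb Q$. For a parameter $R>0$, define
$$f(\tau)=\begin{cases}
1/2&\tau\text{ complete and feasible},\ a_1=0,\\
Y(\mathrm{key}(\tau))&\tau\text{ complete and feasible},\ a_1=1,\\
R\,g(\tau)&\tau\text{ complete and infeasible},\\
\mathbf 1\{a_h=0\}&\tau=\tau_{h:H},\ h\ge2,\\
0&\text{otherwise.}
\end{cases}$$
Let $\pi^*$ play $0$ at every step $h\ge2$. At step $1$, let it play $1$ if $\sigma=1$ and $0$ otherwise.

**Step 1: With probability at least $0.99$, the instance lies in $\mathfrak M_\Delta$ for every $R$.**

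Every nonzero transition probability is $2/S$. The kernels are doubly stochastic, so $p_h^\pi(s)=1/S$. At steps $h\ge2$, action $0$ has gap $1$ under every kernel. At step $1$, the value of a policy depends only on its first action.

With $\rho=1/(nH)$, Assumption 1 and stability therefore both follow from
$$\sigma\big(Q_1^{\pi^*}(s,1;P')-1/2\big)\ge\Delta\qquad\text{for all }s\text{ and all }P'\in\mathbb B(P,\rho).\tag{2}$$
This condition does not involve $R$.

Fix $x$ and $\sigma$. The left side of (2) depends on at most $S\ell$ rows of $P'$, and it is affine in each row separately. Each row ranges over the polytope
$$\Big\{y\in\mathbb R^n:\ \sum_i y_i=1,\ |y_i-1/n|\le\rho\Big\}.$$
So it suffices to check (2) when every row is a vertex. At a vertex, all but at most one of the offsets $y_i-1/n$ equal $\pm\rho$. The offsets sum to zero, so all of them lie in $\{-\rho,0,\rho\}$. Hence there are at most $3^{nS\ell}\le e^{0.55S^2H}$ choices.

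Fix one choice and an initial state. A key then determines the first $\ell+1$ states, so each key has probability at most $(1/n+\rho)^\ell\le e\,n^{-\ell}$. Thus $Q_1^{\pi^*}(s,1;P')$ is a weighted average of the $Y(v)$ whose squared weights sum to at most $e\,n^{-\ell}$. By Hoeffding's inequality, (2) fails for this choice with probability at most
$$\exp(-2\Delta^2n^\ell/e)\le e^{-0.73S^2H}.$$
The total failure probability is at most $Se^{-0.18S^2H}\le0.01$.

**Step 2: The limit $R\to\infty$.**

Consider a query with batch sizes $M_0,M_1>0$. Let $c_0(\tau)$ and $c_1(\tau)$ be the multiplicities of $\tau$ in its two lists, not counting buffers. Put
$$w(\tau)=\frac{c_1(\tau)}{M_1}-\frac{c_0(\tau)}{M_0},\qquad\Sigma=\{\tau\text{ complete}:\ w(\tau)\ne0\}.$$
The buffers contain only feasible trajectories, since otherwise the run has already failed. There are two cases.

- *All of $\Sigma$ is feasible.* The answer does not depend on $R$. It depends on $Y$ only at the keys of $\Sigma$ and of the buffered complete trajectories.
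- *Some member of $\Sigma$ is infeasible.* The difference of the two averages is affine in $R$. Its slope is $\sum w(\tau)g(\tau)$, summed over infeasible complete $\tau$. The weights are rational and not all zero, so the slope is nonzero. For large $R$, its sign decides the answer, and this sign does not depend on $Y$.

Define the *limit experiment* by always answering with that sign in the second case. A run makes at most $K$ queries. So for each outcome of all the randomness, the real run equals the limit run once $R$ is large enough. By Step 1 and bounded convergence, the agent outputs $\pi^*$ in the limit experiment with probability at least $0.99\cdot3/4>0.74$.

**Step 3: Each episode exposes few keys.**

Fix the agent's random tape. In episode $k$, the appended trajectories and the two lists are determined by $k$, the memory $z$, and the observed trajectory.

Given the lists, $\Sigma$ depends only on the ratio $M_1/M_0$. Each listed trajectory cancels for at most one ratio, so $\Sigma$ has at most $T+1$ possible values.

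Let $\mathcal F$ be the family of all possible sets $\Sigma$ and all possible sets of complete trajectories appended in one episode. Here we range over all $k\le K$, all $z\in\{0,1\}^m$, and all $T$ trajectories. This family does not depend on $x$, and
$$|\mathcal F|\le K\,2^m\,T\,(T+2)\le2^{m+1}T^3\le2^{1+4m/3}.$$
The last inequality uses $m\ge SH$ and $3\log_2(2S)\le S/3$ for $S\ge64$.

Say that a set of complete trajectories *uses* the edge $(h,i,i')$, with $h\le\ell$, if some member has $i_h=i$ and $i_{h+1}=i'$. That member is feasible only if $x_h(i,i')=b_h+b_{h+1}$. A fixed set that uses more than $2m$ edges is therefore entirely feasible with probability at most $2^{-2m}$ over $x$.

Let $\mathcal E$ be the event that every entirely feasible set in $\mathcal F$ uses at most $2m$ edges. A union bound gives
$$\mathbb P(\mathcal E)\ge1-2^{1-2m/3}\ge0.99.$$

Now take a set that uses $e_h$ edges at step $h$, with $\sum_he_h\le2m$. Let $F_h\in\{0,1\}^{n\times n}$ be the indicator matrix of those edges. The number of keys in the set is at most
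$$\mathbf 1^\top F_1\cdots F_\ell\mathbf 1\le n\prod_{h=1}^\ell\|F_h\|_{\mathrm F}=n\prod_{h=1}^\ell\sqrt{e_h}\le n\Big(\frac{2m}{\ell}\Big)^{\ell/2},$$
where the last step is the AM–GM inequality.

Each episode contributes at most two entirely feasible sets: the appended set and $\Sigma$. By (1), on $\mathcal E$ all answers in the limit experiment can be computed by reading $Y$ at fewer than $N_0$ keys.

**Step 4: Few keys do not reveal $\sigma$.**

Build a test for $\sigma$ as follows. It draws $x$, the tape, and the transition randomness itself, and it simulates the limit experiment. It reads an entry of $Y$ only when an answer requires it, and it gives up before exceeding $N_0$ entries. It guesses $\sigma$ from the action that the output policy takes at a fixed state of step $1$. By Steps 2 and 3, the test is correct with probability greater than $0.73$.

Given $\sigma$, each newly read entry is an independent $\mathrm{Bernoulli}(1/2+2\sigma\Delta)$ variable, however its key was chosen. The Kullback–Leibler divergence between the two laws is at most their $\chi^2$-divergence,
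$$\frac{16\Delta^2}{1/4-4\Delta^2}\le86\Delta^2.$$
By Pinsker's inequality, any test that reads at most $N_0$ entries is correct with probability at most
$$\tfrac12+\tfrac12\sqrt{43N_0\Delta^2}<0.6.$$
This is a contradiction. ∎

### B.2 Proof of Theorem 2

**Resources.** One run calls $\mathsf{Row}$ at most $B=S^2AH^2q^{\min\{j,H\}}$ times. Take $\zeta=1/(100B)$. Since $q\le S$, we have $\log(1/\zeta)=\mathcal O(H\log(SAH))$. Each call therefore costs polynomially many episodes, with no dependence on $\Delta$. Each round of appending and each query costs one more episode.

We have $q=(H\beta)^{-\gamma}$ with $\gamma\le1$. By the minimality of $j$,
$$q^j\le qM^\gamma\le401\,S^2AH\,\Delta^{-2\gamma}.$$
This gives the bound on $K$.

The memory holds the hash maps, the policy, the vote counts, the loop counters, the workspace of $\mathsf{Row}$, and at most $HL^2$ kernel entries. This gives the bound on $m$. By Lemma 1, every appended trajectory is feasible, even if a call errs.

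**Accuracy of one batch.** Fix $\theta$, and hence $\tilde P$. Consider the batch $\mathcal D$ that Algorithm 2 builds for $(h,s,a)$ from $\tilde P$, with continuation $\pi^*$. Every entry of $\tilde P$ is at most $\kappa/S+\eta\le\beta$, so Lemma 2 applies with the states as labels.

For $|g|\le1$, let $Z_g=M^{-1}\sum_{\tau\in\mathcal D}g(\tau)$. Given $\phi$, the multiplicities are independent Poisson variables with means $M\mu(\tau)W(\tau)$. Lemma 2 and the law of total variance give
$$\mathbb EZ_g=\mathbb E_\mu g,\qquad\operatorname{Var}Z_g\le(H\beta)^j+1/M\le2/M.$$

Write $Q=Q_h^{\pi^*}(s,a;\tilde P)$. Apply Chebyshev's inequality with $g=1$ and with $g=f-Q$. Except with probability $8/M+32/(M\Delta^2)\le1/(10SAH)$, we have
$$|Z_1-1|\le1/2\qquad\text{and}\qquad|Z_{f-Q}|<\Delta/4.$$
The batch is then nonempty. Its average reward $Q+Z_{f-Q}/Z_1$ differs from $Q$ by less than $\Delta/2$. By a union bound, all $SAH$ such batches are accurate with probability at least $0.9$.

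**Correctness.** Three other events can spoil a run.

- The offset is bad, with probability at most $0.01$.
- Given a good offset, some call errs, with probability at most $0.01$.
- Some hash class exceeds $L$, with probability at most $Hq\,2^{-L}\le0.01$. Here we use the Chernoff bound $\mathbb P(X\ge t)\le2^{-t}$ for binomial $X$ and $t\ge6\,\mathbb EX$.

Suppose none of these occurs and all the batches above are accurate. Assume inductively that $\hat\pi_i=\pi_i^*$ for all $i>h$. The batches built at step $h$ are then the ones just analyzed. Since $\tilde P\in\mathbb B(P,\rho)$, stability implies that $\pi_h^*(s)$ wins every duel it enters. By backward induction, $\hat\pi=\pi^*$.

One run thus succeeds with probability at least $0.87$. By Hoeffding's inequality, most of the $\mathcal O(\log(2/\delta))$ runs succeed with probability at least $1-\delta$.

In the model-based version, $W\equiv1$, so $\operatorname{Var}Z_g\le1/M$. Each batch takes one pass and stores at most $S^2H$ entries. The rest of the argument is unchanged. ∎

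### B.3 Proof of Lemma 1

**Rounding.** Let $G=\lceil4S/\eta\rceil$ and $J=100S^2AH$. Draw $\theta$ uniformly from $\{0,1/J,\dots,(J-1)/J\}$. For a probability vector $y$, define
$$c(s')=\lfloor Gy(s')+\theta\rfloor,\qquad C=\sum_{s'}c(s'),\qquad\mathrm{round}(y)=c/C.$$
Zero entries stay zero. Also $|c(s')-Gy(s')|<1$ and $|C-G|<S$. Hence each entry changes by at most $(1+S)/(G-S)\le\eta$. Let $\tilde P$ be obtained by rounding every row of $P$.

Call $\theta$ *good* if every number $GP_h(s'|s,a)+\theta$ is at distance at least $1/(2J)$ from the integers. Each entry excludes at most one value of $\theta$, so $\theta$ is good with probability at least $0.99$.

The sub-routine $\mathsf{Row}$ returns the rounding of the empirical law of $n_0=\lceil2J^2G^2\ln(4S/\zeta)\rceil$ transitions from $(h,s,a)$. This is supported on observed transitions. By Hoeffding's inequality, all empirical errors are below $1/(2JG)$ with probability at least $1-\zeta/2$. For good $\theta$, the output is then exactly the row of $\tilde P$.

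**Collecting the samples.** We use Theorem 1 of Jin et al. (2018). For rewards in $[0,1]$, Q-learning with Hoeffding bonuses has regret
$$\mathcal O\Big(\sqrt{H^5SAN\log(SAHN/\zeta)}\Big)$$
over $N$ episodes, with probability at least $1-\zeta/4$.

Run it with the artificial reward that is $1$ at $(h,s,a)$ and $0$ elsewhere. The optimal expected value is at least $p$. Together with Azuma's inequality, this shows that with probability at least $1-\zeta/2$ the number of visits to $(h,s,a)$ is at least
$$Np-\mathcal O\Big(\sqrt{H^5SAN\log(SAHN/\zeta)}\Big).$$
This exceeds $n_0$ for a polynomial $N$. We use the first $n_0$ visits, and we abort the current run if there are fewer.

Q-learning stores $\mathcal O(SAH)$ numbers. To keep each within $\mathcal O(\log N)$ bits, round every update up to a multiple of $N^{-2}$. The learning rates are at least $1/N$, so this amounts to adding at most $1/N$ to each bonus. The bonuses at most double, which preserves optimism and changes only the constant in the regret bound. ∎

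### B.4 Proof of Lemma 2

Let $d=H-h$. If $j\ge d$, then $\mathcal C_h=\mathbb F_q^d$ and $W\equiv1$, so the claim is immediate. Assume $j<d$, so that $|\mathcal C_h|=q^j$.

The hash sequence of a fixed outcome is uniform on $\mathbb F_q^d$. Hence $\mathbb EW(\omega)=1$, which gives the mean.

Take two outcomes whose labels agree in exactly $t$ positions. Their hash sequences agree in those positions. In the other positions, the second sequence is uniform and independent of the first. By polynomial interpolation, exactly $q^{(j-t)_+}$ codewords agree with a given codeword in $t$ given positions. Therefore
$$\mathbb E[W(\omega)W(\omega')]=q^{2(d-j)}\cdot q^{j-d}\cdot q^{(j-t)_+-(d-t)}=q^{(t-j)_+}.$$
The covariance is thus zero for $t\le j$, and it lies in $[0,q^{t-j}]$ for $t>j$.

Now draw $\omega,\omega'$ independently from $\mu$. Conditioning on $\omega'$ and using the chain rule, their labels agree in $t$ prescribed positions with probability at most $\beta^t$. Since $|g|\le1$ and $H\beta q\le1$, the variance is at most
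$$\sum_{t>j}\binom dt\beta^tq^{t-j}\le q^{-j}\sum_{t>j}\frac{(H\beta q)^t}{t!}\le(H\beta)^j\sum_{t\ge2}\frac1{t!}\le(H\beta)^j.\qquad∎$$

### B.5 Proofs of Corollaries 1 and 2

For Corollary 1, note that $\Delta^2=4H(2/S)^{H-3}\le1/64$. Theorem 1 with $\ell=H-1$ gives the displayed bound. For the last claim, increase the memory to $\lfloor S^2(H-1)/32\rfloor$, which is at least $SH$. The upper bound is the model-based case of Theorem 2.

For Corollary 2, we may assume $m\ge SH$, because $SH=S^{1+o(1)}$. Take
$$\ell=\Big\lceil\frac{\log(S^2H/\Delta^2)}{\log(S/2)}\Big\rceil=(2+o(1))u,$$
which is at most $H-1$ for large $S$. Theorem 1 gives $K\ge S^{(2-\alpha-o(1))u}$.

Conversely, let $q$ be the least power of two with $q\ge HS^{1-\alpha/2}$. For large $S$, we have $q\le S/(4H)$. Theorem 2 then gives $m\le S^{\alpha+o(1)}$ and $2\gamma=2-\alpha+o(1)$. Finally, $\Lambda=S^{\mathcal O(1)}=\Delta^{-o(1)}$. ∎

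### B.6 Proof of Proposition 1

Replace Algorithm 2 as follows. Let $N'=\lceil3H^2S^2/\Delta\rceil$. Starting from $(h,s,a)$, compute the state distributions $\nu_h,\dots,\nu_H$ under $\tilde P$ and $\hat\pi$ by forward recursion. Fetch one row at a time, and round each product down to a multiple of $1/N'$. Only two distributions are held at once, and each $\nu_i$ loses mass at most $HS^2/N'\le\Delta/(3H)$.

For each $i\ge h$ and each $s'$, append $N'\nu_i(s')$ copies of the one-step trajectory consisting of $s'$ and its prescribed action at step $i$. By additivity, the average reward of this batch is within $\Delta/(3H)$ of
$$\frac{Q_h^{\hat\pi}(s,a;\tilde P)}{H-h+1}.$$
When $\hat\pi$ agrees with $\pi^*$ after step $h$, the optimal action leads in this quantity by at least $\Delta/H$. It therefore wins every duel.

A run makes at most $S^2AH^2$ calls to $\mathsf{Row}$. Backward induction and repetition finish the proof as in Section B.2. ∎

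## Appendix C: Proof of Theorem 3

The alias method (Walker, 1977) writes any distribution on $S$ points as a uniform mixture of $S$ distributions, each supported on at most two of its points. If the original probabilities are multiples of $1/C$, so are those of the components. Apply a fixed deterministic version of it to every row returned by $\mathsf{Row}$.

A transition can now be generated by drawing a uniform label $\lambda\in[S]$ and then drawing the next state from component $\lambda$ of the current row. Let the outcome $\omega$ record all labels and states. Its trajectory has the correct law under $\tilde P$, and its labels satisfy the hypothesis of Lemma 2 with $\beta=1/S$. Define $j$ using this value of $\beta$.

Modify Algorithm 2 to hash labels instead of states. For a codeword $c$, each step $i>h$, and each state at step $i-1$, store only the components whose labels lie in $\phi_i^{-1}(c_i)$. There are at most $HSL$ such components, which take $\tilde{\mathcal O}(S^2H/q)$ bits.

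The stored components determine $\mu(\omega)$ for every outcome with hash sequence $c$. Append the trajectory of each such outcome an independent Poisson number of times, with mean $M\mu(\omega)W(\omega)$.

The bound on the number of calls to $\mathsf{Row}$ is unchanged. The variance bound of Section B.2 holds with sums over outcomes in place of sums over trajectories, and $q=(H\beta)^{-\gamma}$ for the stated $\gamma$. The rest of that proof applies without change. ∎
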